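# On the Best Convergence Factor Attainable with Gaussian Hessian Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A semi-stochastic method combines exact gradients with a sampled Hessian. This paper asks how fast such a method can minimize a strongly convex quadratic in $n$ variables with unrestricted condition number. The Hessian sample is drawn once and consists of $\lceil n/\rho\rceil$ Gaussian feature vectors, where $0<\rho<1$. Preconditioned conjugate gradients reduces the error by the factor $\rho$ per gradient evaluation. We show that this factor is optimal among affine invariant methods, and that for no $\rho$ is it optimal among all methods.

The main result is an explicit lower bound on the factor of every adaptive randomized method. We complement it with a method whose factor is smaller than both $\rho$ and $0.943$. As $\rho\to0$, both bounds equal $\rho-\rho^2/3+O(\rho^{5/2})$. As $\rho\to1$, the lower bound tends to $8/9$. These factors refer to runs of $k$ gradient evaluations with $\log n\ll k\ll n^{1/3}$. The exact optimum for a fixed $\rho$ remains open.

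## 1 Introduction

Byrd, Chin, Neveitt and Nocedal [8] proposed Newton-CG and limited memory BFGS methods that evaluate the gradient accurately and estimate the Hessian from a small sample. They proved global convergence and observed that a small sample can save many gradient evaluations. In this paper, we study how many gradient evaluations a sample of given size can save, whatever method is used.

We work with the least squares loss $\frac12(x^Tw-y)^2$ and Gaussian features $x\sim\mathcal N(0,A)$. Up to a constant, the expected loss is

$$J(w)=\tfrac12w^TAw-b^Tw,\qquad w\in\mathbb R^n, \tag{1.1}$$

where $A$ is symmetric positive definite and $b\ne0$. Independent feature vectors $x_1,\dots,x_N$ give the sampled Hessian $\hat A=N^{-1}\sum_i x_ix_i^T$. The same model describes a Gaussian sketch of an arbitrary full rank least squares problem.

A *method* is given $b=-\nabla J(0)$ and $x_1,\dots,x_N$. It evaluates $\nabla J$ at $k$ points, chosen adaptively and possibly at random, and returns a point $\hat w$ in their span. Any other output can be accommodated with one more evaluation. Arithmetic is exact and is not counted. With $w_*=A^{-1}b$, define

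$$\mathrm{err}=\frac{J(\hat w)-J(w_*)}{J(0)-J(w_*)},\qquad \mathcal E(n,N,k)=\inf_{\text{methods}}\ \sup_{A,b}\ \mathbb E\,\mathrm{err}. \tag{1.2}$$

The natural benchmark is the conjugate gradient method preconditioned by $\hat A$ (PCG). The L-BFGS method of [8] reduces to PCG if one sample is used at every step, including the first, and the inner solves and line searches are exact [19]. Like Newton's method, PCG is affine invariant. We show that its expected error is exactly $\prod_{j=1}^k(n-j)/(N+j)$ for $k\le n\le N$, and that no affine invariant method does better in the worst case.

To describe what happens without invariance, fix $\rho\in(0,1)$ and let $N=\lceil n/\rho\rceil$. Define

$$\mu(\rho)=\frac8{9+4\omega^2},\quad\text{where }\omega>0\text{ solves}\quad \omega\log\frac1{1-\rho}=\arctan\frac1{2\omega}+\arctan\frac3{2\omega}. \tag{1.3}$$

We prove that, if $k/\log n\to\infty$ and $k/n^{1/3}\to0$, then

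$$\mu(\rho)\le\liminf_{n\to\infty}\mathcal E(n,N,k)^{1/k}\le\limsup_{n\to\infty}\mathcal E(n,N,k)^{1/k}\le\theta(\rho)<\min\{\rho,\,0.943\}, \tag{1.4}$$

with $\theta(\rho)$ defined in Section 4. Both $\mu(\rho)$ and $\theta(\rho)$ equal

$$\rho-\tfrac13\rho^2+O(\rho^{5/2})\qquad\text{as }\rho\to0. \tag{1.5}$$

Thus, for large samples, giving up affine invariance is worth asymptotically $n/3$ additional samples, and no more. At the other extreme, $\mu(\rho)\to8/9$ as $\rho\to1$. In that limit the gradient counts implied by our two bounds differ by a factor of about two, while the factor of PCG tends to one.

Convergence rates for subsampled Newton methods are given in [2, 23]. Preconditioning with a sketch goes back to [22], and the factor $\rho$ is also attained by a heavy ball iteration [20]. The closest work is that of Lacotte and Pilanci [15, 16]. They show that PCG and the factor $\rho$ are optimal among methods whose steps lie in $\hat A^{-1}$ times the span of the gradients. By (1.4), that restriction cannot be removed for any $\rho$. Lower bounds for unrestricted methods are known when no Hessian sample is available [6, 10], and those in [1] concern a different oracle, for finite sums. The idea that triangular procedures can outperform affine invariant ones is due to James and Stein [14], in covariance estimation. Other borrowed techniques are credited where they are used.

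The paper has five sections. Section 2 treats affine invariant methods. Section 3 proves the lower bound in (1.4), and Section 4 presents the method that gives the upper bound. Section 5 discusses limitations and open questions.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|w\|_A^2=w^TAw$. We set $\delta=1-\rho$ and $\Lambda=\log(1/\delta)$. The Wishart law is $\mathcal W_d(\nu,\Sigma)$; the facts we use about it are in [17]. For a standard Gaussian $p\times q$ matrix $\Xi$, a fixed $H\succeq0$ and $x>0$, each of the bounds

$$\sigma_{\min}(\Xi)\ge\sqrt p-\sqrt q-x,\qquad \|\Xi H^{1/2}\|\le\sqrt{\operatorname{tr}H}+(\sqrt p+x)\|H\|^{1/2} \tag{1.6}$$

fails with probability at most $e^{-x^2/2}$ [9, 13].

## 2 Affine Invariant Methods

A method is *affine invariant* if, for every nonsingular $C$, replacing $(A,b,x_i)$ by $(C^TAC,C^Tb,C^Tx_i)$ replaces the law of its output by that of $C^{-1}\hat w$. Since $b$ is known, a gradient evaluation is equivalent to a product with the Hessian. We first consider a random Hessian and no sample.

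**Lemma 2.1** *Let $W\sim\mathcal W_d(\nu,I)$ with $\nu\ge d\ge k$, let $M=W^{-1}$, and fix $b$. If $\hat w$ lies in the span of $k$ vectors that are chosen adaptively and multiplied by $M$, then*

$$\mathbb E\|\hat w-Wb\|_M^2\ge\|b\|^2(\nu+k)\prod_{j=1}^k\frac{d-j}{\nu+j}.$$

*The conjugate gradient method attains equality.*

**Proof.** We use induction on $k$. The cases $k=0$ and $d=1$ are immediate. By rotation invariance, take the first vector to be $e_1$.

Partition $W$ after its first row and column, and set $\beta=W_{22}^{-1}W_{21}$ and $\Gamma=I+\beta\beta^T$. Then $Me_1$ is $(1,-\beta)$ times a scalar that is independent of $(\beta,W_{22})$. The joint density of $(\beta,W_{22})$ is proportional to

$$(\det W_{22})^{(\nu-d+1)/2}\exp\big(-\tfrac12\operatorname{tr}\Gamma W_{22}\big).$$

Hence $\beta$ has density proportional to $(1+\|\beta\|^2)^{-(\nu+1)/2}$. Given $Me_1$, the matrix $W'=\Gamma^{1/2}W_{22}\Gamma^{1/2}$ has law $\mathcal W_{d-1}(\nu+1,I)$.

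Minimize out the first variable and multiply the remaining vector of variables by $\Gamma^{1/2}$. This leaves a problem of the same form, with Hessian $(W')^{-1}$ and linear term $b'=\Gamma^{-1/2}(b_2+\beta b_1)$. If $y$ is the unit vector along $(1,-\beta)$, then $\|b'\|^2=\|b\|^2-(b^Ty)^2$. The density of $\beta$ gives

$$\mathbb E\,yy^T=\frac1{\nu+1}\operatorname{diag}(\nu-d+2,1,\dots,1).$$

Therefore $\mathbb E\|b'\|^2\ge\|b\|^2(d-1)/(\nu+1)$, with equality when $b$ is parallel to $e_1$. The induction hypothesis proves the bound.

When $b$ is parallel to $e_1$, the Krylov space of $(M,b)$ is the sum of $\operatorname{span}\{e_1\}$ and a Krylov space of $(M_{22},\beta)$. The matrix $\Gamma^{-1}W_{22}^{-1}$ differs from $M_{22}$ by a matrix with range in $\operatorname{span}\{\beta\}$, so it generates the same Krylov spaces from $\beta$. The remaining conjugate gradient steps are thus conjugate gradient steps for the reduced problem, and equality follows by induction. $\square$

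**Theorem 2.2** *Let $k\le n\le N$. Every affine invariant method satisfies*

$$\sup_{A,b}\mathbb E\,\mathrm{err}\ge\prod_{j=1}^k\frac{n-j}{N+j}. \tag{2.1}$$

*For every $A$ and $b$, the expected error of PCG equals the right hand side.*

**Proof.** Take $A=I$ and draw $b\sim\mathcal N(0,I)$. Let $\Xi$ have rows $x_1^T,\dots,x_N^T,b^T$, and let $W=\Xi^T\Xi$. The change of variables $C=W^{-1/2}$ produces the Hessian $W^{-1}$. The transformed data $\Xi C$ are independent of $W$, and $\mathbb E\|Cb\|^2=n/(N+1)$. Lemma 2.1 with $\nu=N+1$ gives

$$\mathbb E\big[\|b\|^2\,\mathrm{err}\big]\ge n\prod_{j=1}^k\frac{n-j}{N+j}.$$

Since $\mathbb E\|b\|^2=n$, this proves (2.1).

In the new variables the sampled Hessian is $(I-Cbb^TC)/N$. It does not change the Krylov spaces generated from $Cb$, so PCG attains equality. By invariance and homogeneity in $b$, the expected error of PCG is the same for all $A$ and $b$. $\square$

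For $k=o(n)$, the $k$th root of the product in (2.1) tends to $\rho$. Related exact formulas for conjugate gradients on Wishart matrices appear in [21].

Any method can be made affine invariant by using $n$ additional samples as a coordinate frame. Theorem 2.2 therefore bounds the factor of every method below by $\rho/(1+\rho)$. That bound misses the coefficient in (1.5) and tends only to $1/2$ as $\rho\to1$, so we need a different argument.

## 3 A Lower Bound for All Methods

From now on $N=\lceil n/\rho\rceil$. Write $A=L^TL$ and $\hat A=R^TR$, where $L$ and $R$ are lower triangular with positive diagonal. By Bartlett's decomposition, the matrix with rows $x_i^T$ equals $OTL$, where $O$ has orthonormal columns and is independent of $T$. The lower triangular matrix $T$ has independent entries

$$T_{jj}^2\sim\chi^2_{N-n+j},\qquad T_{ij}\sim\mathcal N(0,1)\quad(i>j).$$

Thus $R=TL/\sqrt N$. In the variables $Rw$, the Hessian of $J$ is

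$$M=W^{-1},\qquad W=TT^T/N. \tag{3.1}$$

We use a second description of the law of $W$, which is a Riesz distribution [11]. Let

$$s_j=(N-n+j)/N,\qquad d_j=N-n+2j-1.$$

Let $X$ be the $d_n\times n$ *staircase matrix* whose entries $X_{aj}$ are independent $\mathcal N(0,1/N)$ variables for $a\le d_j$, and zero otherwise. When the Gram–Schmidt process is applied to $X$, the residual of column $j$ is isotropic in a space of dimension $d_j-j+1=Ns_j$. We may therefore take

$$X=\Omega T^T/\sqrt N,\qquad W=X^TX, \tag{3.2}$$

where $\Omega$ has orthonormal columns and is independent of $T$.

Both bounds in (1.4) involve the following quantity. For a nonvanishing $C^1$ function $h:[\delta,1]\to\mathbb C$, let $g=h'/h^2$ and

$$\lambda(h)=\max_{\|\varphi\|_{L^2}=1}\Big\{\delta|h(\delta)|^2\Phi(\delta)^2+2\int_\delta^1|h|^2\Phi^2\Big\},\qquad\Phi(s)=\int_s^1|g|\varphi. \tag{3.3}$$

Equivalently, $\lambda(h)$ is the largest eigenvalue of the continuous kernel

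$$|g(s)|\,|g(s')|\Big(\delta|h(\delta)|^2+2\int_\delta^{\min(s,s')}|h|^2\Big)\qquad\text{on }[\delta,1]^2. \tag{3.4}$$

Suppose that $h(s)=s^\tau$ with $\tau=\frac12+x+iy\ne0$. Substitute $s=\delta e^u$ and $\psi(u)=s^{1+x}\Phi(s)/|\tau|$. Then $\sqrt s\,\varphi=(1+x)\psi-\psi'$, and

$$\lambda(s^\tau)=\max_{\psi(\Lambda)=0}\frac{|\tau|^2\big(\psi(0)^2+2\int_0^\Lambda\psi^2\big)}{\int_0^\Lambda\psi'^2+(1+x)^2\int_0^\Lambda\psi^2+(1+x)\psi(0)^2}. \tag{3.5}$$

For $\tau=1$, the Euler–Lagrange equations are $-\psi''+\frac94\psi=2\psi/\lambda$ and $-\psi'(0)+\frac32\psi(0)=\psi(0)/\lambda$. They are solved by $\psi=\sin\omega(\Lambda-u)$ and $\lambda=8/(9+4\omega^2)$ when $\cot\omega\Lambda=(\omega^2-\frac34)/(2\omega)$. The root in (1.3) satisfies this equation and has $\omega\Lambda<\pi$. Hence $\psi$ is positive on $[0,\Lambda)$ and is the maximizer. We conclude that

$$\lambda(h)=\mu(\rho)\qquad\text{for }h(s)=s. \tag{3.6}$$

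As $\rho\to1$ we have $\omega\to0$, so $\mu\to8/9$. As $\rho\to0$, expanding (1.3) gives $\omega^2=2/\Lambda-7/12+O(\Lambda)$, so $\mu=\rho-\rho^2/3+O(\rho^3)$.

**Theorem 3.1** *Let $0<\rho<1$ and $0<\mu'<\mu(\rho)$. There are $c>0$ and $n_0$, depending only on $\rho$ and $\mu'$, such that*

$$\mathcal E(n,\lceil n/\rho\rceil,k)\ge c\,(\mu')^k\qquad\text{for }n\ge n_0\text{ and }1\le k\le cn^{1/3}.$$

The proof follows the volumes spanned by the products $Mv$ and $XMv$ on small groups of coordinates. Each product contains fresh noise, which bounds these volumes below in terms of one another. A very accurate output would make the bounds inconsistent.

### 3.1 Blocks of the Staircase Matrix

Define the symmetric matrix

$$\mathcal M=\begin{pmatrix}0&X^T\\X&-I\end{pmatrix},\qquad\text{so that}\qquad\mathcal M^{-1}\binom v0=\binom{Mv}{XMv},\quad|\det\mathcal M|=\det W.$$

Its indices are the columns and rows of $X$. Call the first $d_1$ rows the *head* and the other rows the *tail*. Let $m=\lfloor n^{1/3}\rfloor$. Divide the head, the tail, and the columns $2,\dots,n$ into *blocks* of $m$ consecutive indices, leaving fewer than $m$ indices unused in each case.

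For a block $B$, let $\partial B$ be the set of indices joined to every index of $B$ by a Gaussian entry. For some $j$, this set is the rows $\{1,\dots,d_j\}$ if $B$ is a column block, and the columns $\{j,\dots,n\}$ if $B$ is a row block. We write $s_B=s_j$.

Let $X_{-B}$ and $\mathcal M_{-B}$ be obtained by deleting the indices in $B$. Let $G_B$ be the $m$ rows of $X^T$ or of $X$ indexed by $B$. The Schur complement of $\mathcal M_{-B}$ in $\mathcal M$ is $\pm S_B$, where

$$S_B=c_BI+G_BH_BG_B^T.$$

Here $c_B$ and $H_B$ are given in the following table, which also defines $\sigma_B$.

| | $c_B$ | $H_B$ | $\sigma_B$ |
|---|---|---|---|
| column block | $0$ | projector onto $(\operatorname{range}X_{-B})^\perp$ | $s_B^2$ |
| row block | $1$ | $(X_{-B}^TX_{-B})^{-1}$ | $1/s_B$ |

Up to sign, $H_B$ is a principal submatrix of $\mathcal M_{-B}^{-1}$. It is independent of $G_B$. Put $q_B=c_B+N^{-1}\sum_{i\in\partial B}(H_B)_{ii}$.

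**Lemma 3.2** *There is $C=C(\rho)\ge1$ such that, for each $\varepsilon\in(0,\frac14)$, the following event $\mathcal G$ has probability tending to one: for every block $B$,*

*(a) $\|\mathcal M\|$, $\|\mathcal M^{-1}\|$ and $\|\mathcal M_{-B}^{-1}\|$ are less than $C$;*

*(b) $\|S_B\|<q_B+C/m$;*

*(c) $|q_B/\sigma_B-1|<\varepsilon$.*

**Proof.** (a) The singular values of $T$ are those of a standard Gaussian $N\times n$ matrix. By (1.6), those of $X$ are bounded above and away from zero. Deleting columns preserves these bounds.

Deleting $m$ rows gives another staircase matrix. Its triangular factor has the law of $T$, except that each diagonal entry loses at most $m$ degrees of freedom. It can therefore be coupled with a copy of $T$ so that the difference is diagonal and has norm $o(\sqrt N)$. All exceptional probabilities are smaller than any power of $n$, and a union bound proves (a).

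(b) The columns of $G_B$ indexed by $\partial B$ form a full Gaussian matrix, to which we apply (1.6) with $x=\sqrt m$. At most $2m$ other columns are nonzero. They form a matrix of norm $O(\sqrt{m/N})$, except with probability $e^{-m}$. Since $\sqrt{m/N}\le1/m$, (b) follows after $C$ is enlarged.

(c) Let $\Pi=I-\Omega\Omega^T$. By (a), $H_B$ differs from $\Pi$ or $M$ by a bounded matrix of rank at most $m$. It thus suffices to show that

$$\frac1N\sum_{a\le d_j}\Pi_{aa}-s_j^2\to0,\qquad1+\frac1N\sum_{i\ge j}M_{ii}-\frac1{s_j}\to0$$

in probability, uniformly in $j$. Both sums are monotone in $j$, so we may consider one $j$ at a time.

Let $E$ project onto the first $d_j$ coordinates, and set $t_i=d_j-\sum_{l\le i}\|E\Omega e_l\|^2$ for $i\ge j$. Then $t_j=Ns_j-1$ and $t_n=\sum_{a\le d_j}\Pi_{aa}$. Given the earlier columns, $\Omega e_i$ is a uniform unit vector in their orthogonal complement in $\mathbb R^{d_i}$. Hence, for $i>j$, $\|E\Omega e_i\|^2$ has conditional mean $t_{i-1}/(Ns_i)$. It follows that $s_it_i$ is a martingale with bounded increments, which gives the first limit.

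Next let $\phi_j=1+N^{-1}\sum_{i\ge j}M_{ii}=1+\sum_{i\ge j}\|T^{-1}e_i\|^2$. Then

$$\phi_j-\phi_{j+1}=\Big(1+\Big\|\sum_{i>j}T_{ij}T^{-1}e_i\Big\|^2\Big)\Big/T_{jj}^2.$$

Given the later columns of $T$, this increment has mean $\phi_{j+1}/(Ns_j-2)$ and second moment $O(\phi_{j+1}^2/N^2)$. Thus $\phi_j$ has mean $(N-1)/(Ns_j-2)$ and variance $O(1/N)$, which gives the second limit. $\square$

### 3.2 Growth of Volumes

Suppose that linearly independent vectors $v_1,\dots,v_k$ are chosen adaptively, with access to $M$ only through the products $Mv_t$. Let $Z$ have columns $\mathcal M^{-1}(v_t,0)$. For a set $I$ of indices, let $Z_I$ denote the corresponding rows, and define

$$\mathcal D(I)=\det(Z_I^TZ_I)^{1/k}.$$

**Lemma 3.3** *For each $\varepsilon\in(0,\frac14)$ there is $c>0$ with the following property. If $k\le cn^{1/3}$, then with probability tending to one, uniformly over the rules for choosing the $v_t$, the event $\mathcal G$ holds and every block satisfies*

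$$\mathcal D(B)\ge(1-3\varepsilon)^2\frac m{N\sigma_B^2}\,\mathcal D(\partial B). \tag{3.7}$$

**Proof.** Fix $B$ and $0\le t<k$. Condition on any internal randomness and on the first $t$ products, written as $MV=Y$. Let $v$ be the next vector. In this proof, $Z=(Y;XY)$ has only $t$ columns. Let $z=\mathcal M^{-1}(v,0)$, and let $d(I)$ be the distance from $z_I$ to the range of $Z_I$.

Let $\mathcal B$ be the event that $\mathcal G$ holds, $Z_{\partial B}$ has rank $t$, and

$$d(B)<(1-3\varepsilon)\sqrt{m/N}\;d(\partial B)/\sigma_B. \tag{3.8}$$

For fixed $Y$ and $v$, this is an open set of staircase matrices. We show that its conditional probability is at most $C_2^te^{-\varepsilon^2m/8}$, where $C_2$ depends only on $\rho$. A Gram determinant is the product of the successive squared distances, and (3.7) is trivial if $Z_{\partial B}$ loses rank. A union bound over $t$ and $B$ then proves the lemma.

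*Step 1: the conditional law.* Let $p$ be the density of $W$. It is continuous on the open cone of positive definite matrices, and $M$ has density $p(M^{-1})(\det M)^{-n-1}$. Each observation is linear in $M$. By induction and Fubini's theorem, the conditional density of $M$ is proportional to the restriction of this density to $\{MV=Y\}$.

After a fixed congruence, the matrices in that affine set are block diagonal with one free block, of order $n-t$. Inverting this block contributes a Jacobian proportional to $(\det W)^{-(n-t+1)}$. Hence the conditional density of $W$ on $\{WY=V\}$ is proportional to

$$p(W)(\det W)^t. \tag{3.9}$$

The matrix $\Omega$ remains independent of $W$.

*Step 2: the bound without the determinant.* In Steps 2 and 3 we keep $Y$ and $v$ fixed, give $X$ its original Gaussian law, and define $V=WY$. Let $G$ be the submatrix of $\mathcal M$ indexed by $B\times\partial B$. Let $\mathcal F$ be generated by $XY$, $V$, and the entries of $X$ outside $G$.

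Given those entries, observing $XY$ and then $X^T(XY)$ amounts to observing $G^TZ_B$ and $GZ_{\partial B}$, one after the other. By Gaussian conditioning, as in [3], the law of $G$ given $\mathcal F$ is that of

$$G_0+P\tilde GQ.$$

Here $P$ and $Q$ project onto the orthogonal complements of the ranges of $Z_B$ and $Z_{\partial B}$. The matrix $G_0=G-PGQ$ is $\mathcal F$-measurable, and $\tilde G$ has independent $\mathcal N(0,1/N)$ entries.

Let $\mathcal L$ be the span of $(v,0)$ and the columns of $(V;0)$. For $f\in\mathcal L$, put $z(f)=\mathcal M^{-1}f$ and $u(f)=\mathcal M_{-B}^{-1}f_{-B}$. Block elimination gives

$$\pm S_B\,z(f)_B=a(f)-P\tilde GQ\,u(f)_{\partial B},$$

where the linear maps $a$ and $u$ are $\mathcal F$-measurable. Project this identity onto the orthogonal complement of $\operatorname{range}Z_B+a(\mathcal L)$, which has dimension at least $m-2k$. Since $\dim\mathcal L\le k$ and $k/m$ is small, (1.6) shows that, except with conditional probability $e^{-\varepsilon^2m/8}$,

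$$\|S_Bz(f)_B\|\ge(1-\varepsilon)\sqrt{m/N}\,\|Qu(f)_{\partial B}\|\qquad\text{for all }f\in\mathcal L.$$

Choose $f=(v-V\alpha,0)$ so that $z(f)_B$ is orthogonal to the range of $Z_B$. Then $\|z(f)_B\|=d(B)$ and $\|Qz(f)_{\partial B}\|=d(\partial B)$. On $\mathcal G$ we have $\|z(f)_{-B}-u(f)\|\le C^2d(B)$, and therefore

$$\big(\|S_B\|+C^2\sqrt{m/N}\big)\,d(B)\ge(1-\varepsilon)\sqrt{m/N}\,d(\partial B).$$

By Lemma 3.2(b) and (c), this contradicts (3.8) for large $n$. Thus

$$\mathbb P(\mathcal B\mid\mathcal F)\le e^{-\varepsilon^2m/8}. \tag{3.10}$$

This settles the case $t=0$, and we now assume $t\ge1$.

*Step 3: the determinant.* We have $\det W=|\det\mathcal M_{-B}|\det S_B$, and the first factor is $\mathcal F$-measurable. Choose an orthonormal basis of $\mathbb R^B$ whose first $t'$ vectors span the range of $Z_B$. In this basis, the first $t'$ Cholesky pivots of $S_B$ are $\mathcal F$-measurable. The remaining rows of $G$ are conditionally independent Gaussian vectors with covariance $Q/N$.

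Each remaining pivot is at least $c_B$ plus the squared distance from a row of $G_BH_B^{1/2}$ to the span of the earlier rows. Given $\mathcal F$ and those rows, its mean is therefore at least $q_B-2m\|H_B\|/N$. On $\mathcal G$, every pivot is at most $q_B+C/m$, and $q_B\ge\delta^2/2$. There are at most $m$ such pivots, so

$$\det W\le C_1\,\mathbb E[\det W\mid\mathcal F]\quad\text{on }\mathcal G,\qquad C_1=C_1(\rho). \tag{3.11}$$

We also need a cutoff. Let $\chi$ be continuous and compactly supported in the open cone, with $0\le\chi\le1$ and $\chi=1$ when all eigenvalues lie in $[1/\ell,\ell]$. Then $(1-\chi)\det W\le(1+\|W\|)^{n+1}/\ell$. On $\mathcal G$, the conditional moments of $\|W\|$ are bounded above and $\det W$ is bounded below, by positive constants depending only on $n$ and $\rho$. For $\ell$ sufficiently large, (3.11) thus gives $\det W\le2C_1\mathbb E[\chi\det W\mid\mathcal F]$ on $\mathcal G$. Set $C_2=2C_1$. Jensen's inequality and (3.10) yield

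$$\mathbb E[(\det W)^t1_{\mathcal B}\mid\mathcal F]\le C_2^te^{-\varepsilon^2m/8}\,\mathbb E[\chi(\det W)^t\mid\mathcal F].$$

*Step 4: from almost every $V$ to every $V$.* Let $\beta(W)$ be the probability of $\mathcal B$ over $\Omega$. Taking conditional expectations given $WY$, we obtain

$$\int_{WY=V}p\,(\det W)^t\beta\ \le\ C_2^te^{-\varepsilon^2m/8}\int_{WY=V}p\,(\det W)^t\chi$$

for almost every $V$ in the range of the linear map $W\mapsto WY$ on symmetric matrices. Since $\mathcal B$ is open, $\beta$ is lower semicontinuous. By Fatou's lemma, so is the left hand side as a function of $V$. The right hand side is continuous because $\chi$ has compact support. The inequality therefore holds for every $V$, including the one chosen adaptively. Since $\chi\le1$, (3.9) gives the required bound. $\square$

### 3.3 Proof of Theorem 3.1

We may assume that the method queries linearly independent vectors and returns the minimizer of $J$ on their span, so that $\mathrm{err}\le1$.

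We first remove the sample by the Hunt–Stein argument. The group of lower triangular matrices with positive diagonal is solvable, hence amenable [4]. It therefore carries probability measures that are arbitrarily close, in total variation, to all their left translates by a given compact set. Draw $L$ from such a measure, and take $A=L^TL$ and $b=e_1$. The pair $(T,R)$ is then arbitrarily close in total variation to an independent pair.

The sample is a function of $(O,R)$, and the transformed linear term $R^{-T}e_1$ is parallel to $e_1$. It thus suffices to bound the expected error for the Hessian (3.1) and $b=e_1$, when $M$ is accessed only through products.

We work on the event of Lemma 3.3. Write $Z=(Y;U)$, where $Y=MV$ and $U=XY$. Let the output be $V\alpha$, and put $r=b-Y\alpha$. Then

$$\mathrm{err}=\|Xr\|^2/\|Xb\|^2\ge\|r\|^2/C^3.$$

We may assume that $\|r\|\le1/(2C^2)$, since otherwise the error is at least a positive constant.

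By Minkowski's determinant inequality, $\mathcal D$ is superadditive on disjoint sets. Since $Y$ has full rank, (3.7) gives $\mathcal D>0$ first for the head blocks and then for the column blocks. Let $Y'$ be $Y$ without its first row. It has full rank, so $\|r\|\ge\|Y'\alpha\|>0$.

For a row block $B'$, let $\xi(B')$ be the sum of $\mathcal D(B)$ over the column blocks $B\subset\partial B'$. Then $\mathcal D(\partial B')\ge\xi(B')$. For a head block, $\partial B'$ contains all columns. Since $Y^TY\succeq Y'^TY'$, we then have the stronger bound

$$\mathcal D(\partial B')^k\ge\frac{\|Y\alpha\|^2}{\|Y'\alpha\|^2}\det(Y'^TY')\ge\frac{\xi(B')^k}{4\|r\|^2}. \tag{3.12}$$

The tail gains a comparable factor in a different way. If $\Gamma_1,\Gamma_2\succeq0$ are $k\times k$ matrices and $a_i\ge\alpha^T\Gamma_i\alpha$ are positive numbers, then

$$\det(\Gamma_1+\Gamma_2)\ge\frac{\alpha^T(\Gamma_1+\Gamma_2)\alpha}2\Big[\Big(\frac{\det\Gamma_1}{a_1}\Big)^{1/k}+\Big(\frac{\det\Gamma_2}{a_2}\Big)^{1/k}\Big]^k. \tag{3.13}$$

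To prove this, change basis so that $\alpha=e_1$, and assume by continuity that $\Gamma_i\succ0$. Let $\Gamma_i'$ be the Schur complement of the first diagonal entry of $\Gamma_i$. The corresponding Schur complement in $\Gamma_1+\Gamma_2$ dominates $\Gamma_1'+\Gamma_2'$. Minkowski's inequality for $\operatorname{diag}(1,\Gamma_1')+\operatorname{diag}(1,\Gamma_2')$ now gives (3.13).

For a column block $B$, let $\Gamma_1$ and $\Gamma_2$ be the Gram matrices of the head and tail parts of $U_{\partial B}$. We have $U\alpha=Xb-Xr$, and $Xb$ is supported on the head. Hence

$$\frac1{4C^2}\le\alpha^T\Gamma_1\alpha\le4C^2,\qquad\alpha^T\Gamma_2\alpha\le C^2\|r\|^2.$$

Combine (3.13) with superadditivity, (3.7) for the row blocks, and (3.12). For a constant $c_1=c_1(\rho)>0$, we obtain

$$\mathcal D(\partial B)\ge\Big(\frac{c_1}{\|r\|^2}\Big)^{1/k}(1-3\varepsilon)^2\sum_{B'\subset\partial B}\frac mNs_{B'}^2\,\xi(B').$$

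Applying (3.7) to $B$ gives

$$\mathcal D(B)\ge\Big(\frac{c_1}{\|r\|^2}\Big)^{1/k}(1-3\varepsilon)^4\sum_{B''}\mathcal K_{BB''}\mathcal D(B''),\qquad\mathcal K_{BB''}=\frac m{Ns_B^4}\sum_{B'\subset\partial B\cap\partial B''}\frac mNs_{B'}^2,$$

where $B''$ runs over the column blocks. The vector $(\mathcal D(B))$ is positive and $\mathcal K$ is nonnegative. The spectral radius $\varrho(\mathcal K)$ must therefore satisfy

$$\|r\|^2\ge c_1\big[(1-3\varepsilon)^4\varrho(\mathcal K)\big]^k.$$

Conjugation by $\operatorname{diag}(s_B^2)$ turns $\mathcal K$ into a Riemann sum discretization of the kernel (3.4) with $h(s)=s$. By (3.6), $\varrho(\mathcal K)\to\mu(\rho)$. Choosing $\varepsilon$ so that $(1-3\varepsilon)^4\mu(\rho)>\mu'$ completes the proof. $\square$

## 4 A Semi-Stochastic Method with Coordinatewise Momentum

In the variables $Rw$, the sample determines some coordinates of the Hessian better than others. We exploit this by giving each coordinate its own step sizes and momentum coefficients. These are generated by an analytic family of functions.

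Call $\theta\in(0,1)$ *admissible* if there is a smooth nonvanishing function $h(s,\zeta)$, defined for $s\in[\delta,1]$ and $\zeta$ in a neighborhood of the closed unit disc, that is holomorphic in $\zeta$, real for real $\zeta$, and satisfies

$$h(1,\zeta)=1,\qquad h(s,0)=s,\qquad h(s,\sqrt\theta)=1,\qquad\lambda(h(\cdot,\zeta))<1\ \text{ for }|\zeta|=1. \tag{4.1}$$

We define $\theta(\rho)$ as the infimum of the admissible numbers. Explicit families are given in Section 4.2.

Given such a family, let $j(a)=\min\{j:d_j\ge a\}$, and define the following functions of $\zeta$:

$$h_a=h(s_{j(a)-1},\zeta),\qquad g_j=\frac N{h(s_{j-1},\zeta)}-\frac N{h(s_j,\zeta)},\qquad D(\zeta)=\operatorname{diag}\Big(\frac1{g_j}-\frac1N\sum_{a\le d_j}h_a\Big). \tag{4.2}$$

These formulas parametrize solutions of the familiar equations for the resolvent of a Gram matrix with a variance profile [12]. At $\zeta=0$, both $1/g_j$ and the normalized sum equal $s_{j-1}s_j$. Hence $D(\zeta)=\sum_{t\ge1}D_t\zeta^t$ near zero, with real diagonal matrices $D_t$ that do not depend on the data.

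**Algorithm T-Momentum: Momentum in Triangular Coordinates**

1. Factor $\hat A=R^TR$ with $R$ lower triangular. Set $\tilde b=R^{-T}b$, and write $M=R^{-T}AR^{-1}$.
2. For $t=1,\dots,k$, set
$$v_t=D_t\tilde b-\sum_{i=1}^{t-1}D_{t-i}Mv_i,$$
and obtain $Mv_t$ from the gradient of $J$ at $R^{-1}v_t$.
3. Return the minimizer of $J$ on the span of $R^{-1}v_1,\dots,R^{-1}v_k$.

### 4.1 Convergence Properties

The generating function of the $v_t$ may have poles in the unit disc. We cancel them with a determinant, whose second moment is bounded in the next lemma. Such moments are used to locate eigenvalues in [5], and the calculation with anticommuting variables follows a standard pattern [7].

Define $K_{aj}=h_ag_j/N$ for $a\le d_j$, and $K_{aj}=0$ otherwise. Let $P_j=1-\sum_aK_{aj}$. By (4.2), we also have $h_a=1-\sum_jK_{aj}$. In this section, $P$, $G$ and $H$ are the diagonal matrices with entries $P_j$, $g_j$ and $h_a$, so that $P=GD$. Set

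$$F=\exp\Big(\sum_{a,j}K_{aj}\Big)\det H\,\det(P+GW).$$

**Lemma 4.1** *If the singular values $\kappa_i$ of $K$ are less than one, then $\mathbb E|F|^2\le\prod_i(1-\kappa_i)^{-6}$.*

**Proof.** Fix square roots, let $c_{aj}=\sqrt{h_a}\sqrt{g_j}$, and let $\tilde X=(c_{aj}X_{aj})$. Then

$$\det H\det(P+GW)=\det\mathcal A,\qquad\mathcal A=\begin{pmatrix}P&-\tilde X^T\\\tilde X&H\end{pmatrix}.$$

For each index $i$ of $\mathcal A$, introduce anticommuting generators $\xi_{i1},\dots,\xi_{i4}$, and write $e_i^{\alpha\beta}=\xi_{i\alpha}\xi_{i\beta}$. These even elements commute. The number $|\det\mathcal A|^2$ is the coefficient of the top monomial $\prod_i\xi_{i1}\xi_{i2}\xi_{i3}\xi_{i4}$ in

$$\exp\sum_{i,l}\big(\mathcal A_{il}\xi_{i1}\xi_{l2}+\bar{\mathcal A}_{il}\xi_{i3}\xi_{l4}\big).$$

In the exponent, $X_{aj}$ multiplies

$$\eta_{aj}=c_{aj}(\xi_{a1}\xi_{j2}+\xi_{a2}\xi_{j1})+\bar c_{aj}(\xi_{a3}\xi_{j4}+\xi_{a4}\xi_{j3}).$$

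Taking expectations replaces $X_{aj}\eta_{aj}$ by $\eta_{aj}^2/(2N)$. Summing over $a$ and $j$ gives six bilinear forms. Each couples one family $(e_a^{\alpha\beta})_a$ with one family $(e_j^{\alpha'\beta'})_j$, and each family occurs once.

The forms for the pairs $12$ and $34$ have matrices $K$ and $\bar K$. The other four have matrices $\pm(|K_{aj}|)$. All six have singular values $\kappa_i$, because the phase of $K_{aj}$ is a row phase times a column phase. Including the exponential factor in $F$, the terms for the pair $12$ are

$$\sum_ie_i^{12}+\sum_{a,j}K_{aj}(e_a^{12}-1)(e_j^{12}-1),$$

and the terms for the pair $34$ are analogous.

For commuting $x$ and $y$ and a standard complex Gaussian $z$, we have $e^{xy}=\mathbb E\,e^{\bar zx+zy}$. Take a singular value decomposition of each form, and apply this identity to each term with $\sqrt{\kappa_l}$ assigned to each side. The forms become linear, with random coefficients $y_i^{\alpha\beta}$ that satisfy

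$$\frac12\sum_i\sum_{\alpha<\beta}|y_i^{\alpha\beta}|^2=\sum_{r=1}^6\sum_l\kappa_l|z_{rl}|^2,$$

where the $z_{rl}$ are independent standard complex Gaussians.

The coefficient of the top monomial now factors over $i$. Omitting this index, each factor is

$$e^{-y^{12}-y^{34}}\big[(1+y^{12})(1+y^{34})-y^{13}y^{24}+y^{14}y^{23}\big].$$

By the arithmetic–geometric mean inequality, the bracket has modulus at most $1+\operatorname{Re}(y^{12}+y^{34})+\frac12\sum|y^{\alpha\beta}|^2$. The whole factor therefore has modulus at most $\exp(\frac12\sum|y^{\alpha\beta}|^2)$. Since $\mathbb E\,e^{\kappa|z|^2}=(1-\kappa)^{-1}$, the result follows. $\square$

**Theorem 4.2** *Let $\theta$ be admissible, and run Algorithm T-Momentum with a corresponding family $h$ and $N=\lceil n/\rho\rceil$. There are $C$ and $n_0$, depending only on $\rho$ and $h$, such that*

$$\mathbb E\,\mathrm{err}\le n^C\theta^k\qquad\text{for all }n\ge n_0,\ k\ge1,\ A\text{ and }b.$$

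**Proof.** We first bound $F$ on the unit circle. Up to diagonal phases, $K^*K$ is a Riemann sum discretization of (3.4), uniformly in $\zeta$. By (4.1), $\|K\|$ is bounded away from one for large $n$.

Consider the 0–1 pattern of $X$. Removing the all-ones rectangle with a corner at the end of the middle column leaves two staircases with disjoint rows and columns. Repeating this step splits the pattern into $O(\log n)$ matrices, each made of all-ones rectangles with disjoint rows and columns. Each such matrix has nuclear norm at most $\sqrt{nd_n}\le2N$. Since $g_j$ and $h_a$ are bounded, $\sum_i\kappa_i=O(\log n)$. Lemma 4.1 gives

$$\mathbb E|F(\zeta)|^2\le n^{O(1)}\qquad\text{for }|\zeta|=1. \tag{4.3}$$

Define the symmetric matrix function

$$\mathcal R(\zeta)=F\,\big[I-X(P+GW)^{-1}GX^T\big].$$

The determinant in $F$ cancels all poles, so $\mathcal R$ is holomorphic near the closed disc. At $\zeta=\sqrt\theta$ we have $G=0$ and $F=1$, and thus $\mathcal R(\sqrt\theta)=I$.

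For $a\le a'$, differentiation of the determinant gives

$$\mathcal R_{aa'}=F\,1_{a=a'}-\frac12\sum_{j:\,d_j\ge a'}X_{a'j}\frac{\partial F}{\partial X_{aj}}.$$

Only Gaussian entries occur in this sum, and $F$ has degree at most two in each of them. On polynomials of degree at most two in a standard normal variable, differentiation has $L^2$ norm at most $\sqrt2$, and multiplication by the variable has norm at most $4$. Hence $\mathbb E|\mathcal R_{aa'}|^2\le16n^2\,\mathbb E|F|^2$. Write $\mathcal R=\sum_t\mathcal R_t\zeta^t$. Parseval's identity and (4.3) give, in the Frobenius norm,

$$\mathbb E\sum_t\|\mathcal R_t\|_{\rm F}^2\le n^{O(1)}. \tag{4.4}$$

Now let $v(\zeta)=\sum_{t\ge1}v_t\zeta^t$, with the recursion continued beyond $k$. It satisfies $v=D(\tilde b-Mv)$. Near zero, it follows that $Mv=\tilde b-(W+D)^{-1}W\tilde b$, and therefore

$$F(\zeta)\,XMv(\zeta)=\mathcal R(\zeta)X\tilde b.$$

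Let $\hat v$ be the Taylor polynomial of $F(\zeta)v(\zeta)$ of degree $k$, evaluated at $\sqrt\theta$. It is a real linear combination of $v_1,\dots,v_k$, and

$$X(\tilde b-M\hat v)=\sum_{t>k}\theta^{t/2}\mathcal R_tX\tilde b.$$

The output of the algorithm is at least as good as $R^{-1}\hat v$. By the Cauchy–Schwarz inequality,

$$\mathrm{err}\le\frac{\|X(\tilde b-M\hat v)\|^2}{\|X\tilde b\|^2}\le\frac{\theta^{k+1}}{1-\theta}\sum_t\|\mathcal R_t\|_{\rm F}^2.$$

This bound does not involve $\tilde b$, and (4.4) completes the proof. $\square$

### 4.2 Choice of the Coefficients

**Theorem 4.3** *For every $\rho\in(0,1)$ we have $\theta(\rho)<0.943$ and $\theta(\rho)<\rho$. Moreover, $\theta(\rho)\le\mu(\rho)+O(\rho^{5/2})$ as $\rho\to0$.*

**Proof.** For the first two bounds we take $h=s^{\tau(\zeta)}$, with $\tau(0)=1$ and $\tau(\sqrt\theta)=0$. Write $\tau=\frac12+x+iy$. By (3.5), we have $\lambda(s^\tau)<1$ provided that

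$$\int_0^\Lambda\psi'^2+\Big(\frac12-x^2-2y^2\Big)\int_0^\Lambda\psi^2+\Big(\frac34-x^2-y^2\Big)\psi(0)^2>0 \tag{4.5}$$

for all nonzero $\psi$ with $\psi(\Lambda)=0$.

*A bound independent of $\rho$.* Condition (4.5) holds in the ellipse $x^2+2y^2<\frac12$, whose foci are $\tau=0$ and $\tau=1$. Schwarz's conformal map from an ellipse with semiaxes $a_1>a_2$ onto the unit disc preserves the axes of symmetry and sends the foci to $\pm\alpha$ [18, Chapter VI], where

$$\alpha=\frac{2q^{1/4}\sum_{j\ge0}q^{j(j+1)}}{1+2\sum_{j\ge1}q^{j^2}},\qquad q=\Big(\frac{a_1-a_2}{a_1+a_2}\Big)^2.$$

Here $q=(\sqrt2-1)^4$ and $\alpha=0.7830\ldots$. Restrict the inverse map to a slightly smaller disc, and compose it with a real Möbius map. This shows that

$$\theta(\rho)\le\Big(\frac{2\alpha}{1+\alpha^2}\Big)^2<0.943.$$

*Strict improvement on $\rho$.* Let $\tau=\log(1-z)/\log\delta$, using the principal branch. We claim that (4.5) holds whenever $|z|\le\sqrt\rho$.

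Put $\xi=\Lambda x$ and $\eta=\Lambda y$. Then $|\eta|<\pi/2$, and $|z|^2\le\rho$ is equivalent to

$$2\log\cosh\xi-2\log\cos\eta\le\Lambda.$$

Let $\Lambda_1=2\log\cosh\xi$. Integrating $\tanh u\ge u/\sqrt{1+u^2}$ gives $\xi^2\le\Lambda_1+\Lambda_1^2/4$. Also $-2\log\cos\eta\ge\eta^2+\eta^4/6$. Setting $p=\eta^2/\Lambda$, we have $0\le p\le1$ and $\Lambda_1\le(1-p)\Lambda$, and hence

$$\xi^2+\eta^2\le\Lambda+\Lambda^2\big[(1-p)^2/4-p^2/6\big]. \tag{4.6}$$

Since $\psi(0)^2\le\Lambda\int\psi'^2$ and $\int\psi^2\le(4\Lambda^2/\pi^2)\int\psi'^2$, it suffices to show that $E_1$, $E_2$ and $E_1+E_2$ are less than one, where

$$E_1=\frac{\xi^2+\eta^2}\Lambda-\frac{3\Lambda}4,\qquad E_2=\frac4{\pi^2}\Big(\xi^2+2\eta^2-\frac{\Lambda^2}2\Big).$$

From (4.6) and $4/\pi^2<0.41$, we obtain

$$E_1\le1-\Lambda/2,\qquad E_1+E_2\le1-\Lambda\,(0.09+0.09p-p^2/12)<1,$$

$$E_2\le\frac4{\pi^2}\Big[(1+p)\Lambda-\frac{2-(1-p)^2}4\Lambda^2\Big]\le\frac4{\pi^2}\,\frac{(1+p)^2}{2-(1-p)^2}\le\frac8{\pi^2}.$$

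This proves the claim.

By continuity, $\lambda(s^\tau)<1$ on a disc $|z|\le r$ with $\sqrt\rho<r<1$. A real Möbius map from the unit disc onto that disc sends $0$ to $\rho$ and $\rho/r$ to $0$. These values of $z$ correspond to $\tau=1$ and $\tau=0$. Thus $\rho^2/r^2$ is admissible, and it is less than $\rho$.

*Small $\rho$.* For $\theta\in[\rho/2,2\rho]$, take

$$h=\frac{s(1-\rho z)}{s-z(s-\delta)},\qquad z=\frac{1-\zeta/\sqrt\theta}{1-\sqrt\theta\,\zeta}.$$

On the closed unit disc, $|z|\le\theta^{-1/2}$ and so $\rho z=O(\sqrt\rho)$. For small $\rho$, the function $h$ is therefore smooth and nonvanishing, and it satisfies the first three conditions in (4.1). A calculation gives

$$h(s)g(s')=\frac{\delta z}{s-z(s-\delta)}\cdot\frac s{s'^2}.$$

The second factor is the value of this product for $h(s)=s$. The first equals $z$ at $s=\delta$, and equals $z(1+O(\sqrt\rho))$ on $[\delta,1]$. For $h(s)=s$, the integral term in (3.3) is $O(\rho^2)$ for every unit $\varphi$. By (3.6), it follows that

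$$\lambda(h)\le\theta^{-1}\big(\mu(\rho)+O(\rho^{5/2})\big).$$

Hence $\theta=\mu(\rho)+C\rho^{5/2}$ is admissible for a sufficiently large constant $C$ and all small $\rho$. $\square$

Theorems 3.1, 4.2 and 4.3, together with the expansion of $\mu$ following (3.6), prove (1.4) and (1.5).

## 5 Conclusions

We have bounded the convergence factor that exact gradients and a Gaussian Hessian sample of size $\lceil n/\rho\rceil$ can deliver on quadratics, in runs with $\log n\ll k\ll n^{1/3}$. The best affine invariant factor is $\rho$. The unrestricted optimum is always smaller. It equals $\rho-\rho^2/3$ to second order, and in the limit $\rho\to1$ it lies between $8/9$ and $0.943$.

The results have several limitations. The lower bound uses very ill-conditioned Hessians, and it covers a method that resamples only if $N$ counts every sample drawn. Algorithm T-Momentum factors the sampled Hessian and stores all gradients, so it is not matrix-free. Its error bound contains a polynomial factor in $n$, and it has not been tested numerically.

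We have not determined the optimal factor for any fixed $\rho$. It is open whether coefficients that vary with the iteration number can improve on $\theta(\rho)$, and whether the same bounds hold for non-Gaussian features.
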